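# Confidence Composition without a Union Bound for Monotone Formulas over Independent Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A verified cyber-physical system is safe while a propositional formula over its assumptions holds, and the confidence in that formula can be composed from monitors of the assumptions. Each monitor is calibrated on finite data, so the composition is usually kept conservative by a union bound. We show that this is unnecessary for monotone formulas, when the assumptions are conditionally independent and the monitors are validated independently. Each monitor reports an explicit upper limit on its violation probability, indexed by a number $z_i$ of standard errors and padded by three violations. The composed risk is the worst case over $z_1^2+\dots+z_n^2\le r^2$. If $r$ is the normal $(1-\delta)$-quantile and $\delta\le1/5$, the true risk is underestimated with probability at most $\delta$. This holds for any number of monitors, all sample sizes and all violation probabilities. The radius $r$ cannot be lowered. Without padding, or for the parity formula, no radius $o(\sqrt n)$ suffices.

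## 1 Introduction

Learning-enabled vehicles and robots are expected to notice danger early enough to hand over control. Verification supports this only conditionally. It proves safety under assumptions about the initial state, the dynamics and the sensors, and any of these may fail in deployment.

Ruchkin et al. [1] proposed to monitor those assumptions. Their CoCo framework writes the condition for verified safety as a propositional formula, gives each assumption a confidence monitor, and composes the confidences along the formula. They bound the error of the composition for two monitors with known calibration errors, and leave three or more monitors open.

In practice, calibration errors must be estimated from each monitor's validation data. The standard conservative treatment gives each of $n$ monitors a confidence limit with error probability $\delta/n$ and evaluates the formula with all monitors at their limits. This is wasteful, since independent errors should add in quadrature. Large-sample theory confirms that they do, but it offers no guarantee when violations are rare or monitors are numerous.

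This paper gives such a guarantee. Suppose monitor $i$ has seen $X_i$ violations in $N_i$ samples. Put $y_i=(X_i+1)/N_i$ and
$$U_i(z)=\min\Big\{1,\ y_i+z\sqrt{\tfrac{y_i(1-y_i)}{N_i}}+\tfrac{z^2+2}{N_i}\Big\},\tag{1}$$
with $U_i\equiv1$ if $X_i+3\ge N_i$. Let $H(q)$ be the probability that a monotone formula fails when its assumptions fail independently with probabilities $q_i$. For independent counts $X_i\sim\mathrm{Bin}(N_i,q_i)$ and $\delta\le1/5$, we prove
$$\Pr\Big(H(q)>\max_{z\ge0,\ \sum z_i^2\le r_\delta^2}H\big(U_1(z_1),\dots,U_n(z_n)\big)\Big)\le\delta,$$
where $r_\delta$ is the standard normal $(1-\delta)$-quantile. So $n$ monitors share the error budget of one normal observation.

The paper makes three contributions:

- A requirement on individual monitors under which this rule is conservative for every monotone formula, at confidence levels of at least 80%.
- A proof that the limits (1) meet the requirement at every sample size, which gives an end-to-end bound on the chance of safety.
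- Sharpness results for the radius, the bias condition in the requirement, and the restriction to monotone formulas.

Section 2 gives the background and Section 3 reviews related work. Section 4 presents the framework, Section 5 examines its tightness, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Background

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. We set $\bar\Phi=1-\Phi$ and $r_\delta=\bar\Phi^{-1}(\delta)$. Norms are Euclidean, and inequalities between vectors are coordinatewise.

### 2.1 Verification

Assumptions $A_1,\dots,A_n$ are events determined by a random execution of the system. A formula $\psi$ is *sufficient* if $\psi(A_1,\dots,A_n)$ implies the safety event $\mathsf{Safe}$. It is *monotone* if satisfying another assumption never makes it false. Every formula built from $\land$, $\lor$ and voting gates is monotone, even if assumptions occur in it repeatedly.

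**Definition 1 (Risk function).** A *risk function* is a map $H:[0,1]^n\to\mathbb R$ that is affine and nondecreasing in each coordinate.

Let $H_\psi(q)$ be the probability that $\psi$ is false when the assumptions fail independently with probabilities $q_i$. For monotone $\psi$, this is a risk function. Conjunction gives $1-\prod_i(1-q_i)$, and disjunction gives $\prod_iq_i$.

### 2.2 Confidence Monitoring

Assumption $A_i$ has a monitor $M_i$ with finitely many outputs, such as confidence bins. The monitors are fixed before validation. Write $M=(M_1,\dots,M_n)$ and $q_i(b_i)=\Pr(\neg A_i\mid M_i=b_i)$. These probabilities are unknown. We use two conditions.

- **Conditional independence.** Given $M=b$, the assumptions fail independently with probabilities $q_i(b_i)$.
- **Independent validation.** Monitor $i$ has its own i.i.d. sample from the deployment law of $(M_i,A_i)$. The $n$ samples are independent and may differ in size.

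The first condition is stated given the monitor outputs. Its counterpart in [1] is stated given the composed confidence.

**Definition 2 (Conservative composition).** A composed confidence $C$, built from the validation data, is *$\delta$-conservative* if for every output vector $b$ of positive probability,
$$\Pr_{\rm data}\big(C(b)>\Pr(\mathsf{Safe}\mid M=b)\big)\le\delta .$$

In particular, $C$ is overconfident on a fresh execution with probability at most $\delta$, taken over the data and the execution.

## 3 Related Work

This work touches run-time assurance, confidence limits for system reliability, and Gaussian geometry.

In run-time assurance, conservative safety estimates were studied in [1, 2]. Cautious calibration [3] seeks a guarantee like Definition 2 for a single score. Finite-sample results for composed systems commonly optimize over simultaneous confidence intervals for all parameters [4, 5], so their margins grow with the number of parameters. The method of [5] also handles dependent components, which ours generally does not.

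In reliability theory, Buehler's construction [6] gives exact limits for any system, and Li [7] recently gave certified algorithms for it. It optimizes a tail probability on the joint sample space and does not decompose along the formula. Madansky [8] and Myhre and Saunders [9] used likelihood-ratio limits with one degree of freedom. Their justification is asymptotic, as is that of the general theory in [10].

The rule of maximizing over normal scores with a fixed sum of squares is Newcombe's "propagating imprecision" [11], whose coverage he examined numerically. Our contribution is a finite-sample guarantee for this rule with suitable input limits. We know of no earlier such guarantee that covers all monotone formulas with a radius independent of $n$.

Melded intervals [12] instead propagate confidence distributions, and are not valid for arbitrary input procedures [13]. Universal inference [14] is valid in great generality, but is conservative even asymptotically. For a single bounded mean, finite-sample validity can be combined with efficiency [15].

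Our proof borrows several ideas. Comparing two components in logarithmic coordinates goes back to Pledger and Proschan [16] for voting systems. Tangential random steps represent motion by mean curvature in [17, 18]. The closest geometric result we know is Klartag's bound on Gaussian neighborhoods of complex-analytic sets [19], whose proof also keeps the center of a shrinking Gaussian on the set.

## 4 Confidence Composition Framework

The framework has three steps. Each monitor exports a curve of upper limits. The curves are composed along the formula. The composed curve is then read at the normal quantile.

### 4.1 Monitor Requirements

A *risk curve* is a random continuous nondecreasing function $U:[0,\infty)\to[0,1]$. Intuitively, $U(z)$ bounds a violation probability if the data were optimistic by $z$ standard errors.

**Definition 3 (Composable curve).** A risk curve $U$ is *composable for* $q\in(0,1]$ if it can be coupled with a standard normal $W$ so that
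$$U(z)\ge e^{\ell(W+z)}\ \text{ for all }z\ge0,\qquad \mathbb E\,\ell(W)\ge\log q.$$
Here $\ell:\mathbb R\to(-\infty,0]$ must be nondecreasing, concave and of at most polynomial growth. Every risk curve is composable for $q=0$.

The function $\ell$ may depend on the unknown $q$, since it appears only in proofs. The requirement does not involve the formula or the other monitors. It implies the bias condition $\mathbb E\log U(0)\ge\log q$, which Theorem 5 shows to be necessary.

### 4.2 Confidence Monitors

We call (1) the *count curve*.

**Theorem 1 (Count curves are composable).** *For all $N\ge0$ and $q\in[0,1]$, the count curve of $X\sim\mathrm{Bin}(N,q)$ is composable for $q$.*

*Proof.* See Appendix A. ∎

### 4.3 Composition of Confidence Monitors

#### 4.3.1 Composition function

For a risk function $H$ and curves $U_1,\dots,U_n$, define
$$U_H(r)=\max\big\{H(U_1(z_1),\dots,U_n(z_n)):\ z\ge0,\ |z|\le r\big\}.\tag{2}$$
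We write $U_\psi$ when $H=H_\psi$. If formulas $\psi_1$ and $\psi_2$ share no assumptions, then
$$U_{\psi_1\lor\psi_2}(r)=\max_{r_1^2+r_2^2\le r^2}U_{\psi_1}(r_1)\,U_{\psi_2}(r_2),$$
$$1-U_{\psi_1\land\psi_2}(r)=\min_{r_1^2+r_2^2\le r^2}\big(1-U_{\psi_1}(r_1)\big)\big(1-U_{\psi_2}(r_2)\big).$$

So an $\land,\lor$-formula that uses each assumption once can be processed gate by gate. Restrict each $z_i^2$ to multiples of $r^2/K$ and allow $K+n$ such units in total. Dynamic programming then takes $O(n(K+n)^2)$ operations. Rounding each $z_i^2$ upward shows that the result lies between $U_\psi(r)$ and $U_\psi(r\sqrt{1+n/K})$. For other monotone formulas, any upper bound on (2) keeps the guarantee below.

#### 4.3.2 Error bound for the composition function

We need two lemmas. Write $h(u)=H(e^{u_1},\dots,e^{u_n})$ for $u<0$, and denote its partial derivatives by subscripts.

**Lemma 1 (Pairwise convexity).** *For every risk function and all $i\ne j$,*
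$$h_j^2h_{ii}-2h_ih_jh_{ij}+h_i^2h_{jj}\ge0 .$$

*Proof.* Let $q_i=e^{u_i}$. Since $H$ is affine and nondecreasing in each coordinate, $h_{ii}=h_i\ge0$ and $h_i-h_{ij}=q_i\,\partial_iH|_{q_j=0}\ge0$. The expression equals $h_ih_j\,[(h_i-h_{ij})+(h_j-h_{ij})]$. ∎

The sublevel sets of $h$ need not be convex. For $(A_1\land A_2)\lor A_3$ on the plane $u_1=u_2$, we have $\log h=u_1+\log(2-e^{u_1})+u_3$, which is strictly concave in $u_1$. A supporting-hyperplane argument is therefore unavailable. Lemma 1 does give the level surfaces nonnegative mean curvature, under every rescaling of the coordinates. This controls the noise in the $n-1$ tangent directions. The next lemma controls the remaining direction.

Let $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. Let $r_*\approx0.84$ be the positive root of $r\varphi(r)=(1-r^2)\Phi(r)$. Appendix B shows that it is unique and that $r_*<r_{1/5}$.

**Lemma 2 (Monotone sets).** *Let $W$ be standard normal in $\mathbb R^n$, let $\nu\ge0$ be a unit vector, and let $r\ge r_*$. If a Borel set $B$ is closed downward and $a=\Pr(W\in B)\ge\bar\Phi(r)$, then*
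$$\mathbb E\big[\mathbf 1_B(W)\,((\nu\cdot W)^2-1)\big]\le r\,I(a).$$

*Proof.* See Appendix B. ∎

Together with Gaussian isoperimetry, these lemmas give the main result.

**Theorem 2 (Composition bound).** *Let $H$ be a risk function, and let $U_1,\dots,U_n$ be independent risk curves, composable for $q_1,\dots,q_n$. For every $r\ge r_*$,*
$$\Pr\big(U_H(r)<H(q)\big)\le\bar\Phi(r).$$

*Proof.* See Appendix C. ∎

### 4.4 End-to-End Bound

Suppose the monitors output $b$ at run time. Let $N_i$ be the number of validation samples of monitor $i$ with output $b_i$, and let $X_i$ be the number of violations among them. Form the count curves and report
$$C(b)=1-U_\psi(r_\delta).$$

**Theorem 3 (End-to-end conservatism).** *Let $\psi$ be monotone and sufficient, and assume the two conditions of Section 2.2. For every $0<\delta\le1/5$, the confidence $C$ is $\delta$-conservative.*

*Proof.* Fix $b$ and condition on the monitor outputs in all validation samples. The $X_i$ are then independent with laws $\mathrm{Bin}(N_i,q_i(b_i))$. By Theorems 1 and 2, with probability at least $1-\delta$,
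$$C(b)\le1-H_\psi(q_1(b_1),\dots,q_n(b_n))=\Pr(\psi\mid M=b)\le\Pr(\mathsf{Safe}\mid M=b).\qquad∎$$

## 5 Evaluation

The evaluation is analytical. We ask how tight the composition is and whether its requirements can be dropped.

### 5.1 Tightness

**Theorem 4 (First-order exactness).** *Fix a nonconstant risk function $H$, a point $q\in(0,1)^n$ and $r\ge0$. Let $X_i\sim\mathrm{Bin}(N_i,q_i)$ be independent, with $N_i\to\infty$ at bounded ratios. Put*
$$\hat q_i=X_i/N_i,\qquad \sigma_i=\partial_iH(q)\sqrt{q_i(1-q_i)/N_i}.$$
*Then the count curves satisfy*
$$U_H(r)=H(\hat q)+r|\sigma|+o_P(|\sigma|),\qquad \Pr\big(U_H(r)<H(q)\big)\to\bar\Phi(r).$$

*Proof.* See Appendix D. ∎

Thus no nonconstant monotone formula allows a smaller radius. The quantity $|\sigma|^2$ is the Cramér–Rao bound for $H(q)$. By comparison, Clopper–Pearson limits at level $\delta/n$ have first-order margin $r_{\delta/n}\sum_i\sigma_i$. For equal $\sigma_i$ and fixed $\delta$, this is larger by a factor of order $\sqrt{n\log n}$.

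Consider four redundant channels, each needing 25 assumptions of its own. Suppose each of the 100 monitors has seen 99 violations in $10^5$ samples, and let $\delta=0.01$.

| Method | Risk |
|---|---|
| Point estimate, no guarantee | $\approx3.6\times10^{-7}$ |
| Composition (2) | $\le4.7\times10^{-7}$ |
| Clopper–Pearson limits with a union bound | $\approx1.5\times10^{-6}$ |
| Clopper–Pearson limit from $10^5$ whole-system samples | $\ge4.6\times10^{-5}$ |

The second row uses $H(q)\le(\frac14\sum_iq_i)^4$ and $\sum_iU_i(z_i)\le(10200+100r+r^2)/10^5$.

### 5.2 Necessity of the Requirements

For a non-monotone formula, the natural version of (2) is two-sided. It also maximizes over all arguments in $[1-\tilde U_i(z_i),\,U_i(z_i)]$, where $\tilde U_i$ is the count curve of $N_i-X_i$.

**Theorem 5 (Necessity).** *Let the radius be $r(n)=o(\sqrt n)$.*

*(a) Let the $U_i$ be i.i.d. risk curves, and let every $q_i$ equal $q>0$. If $\mathbb E\log U_1(0)<\log q$, then (2) underestimates the risk of $A_1\lor\dots\lor A_n$ with probability tending to 1.*

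*(b) For the parity of $n$ assumptions, there are sample sizes and violation probabilities for which the two-sided rule with count curves underestimates the risk with probability tending to 1.*

*Proof.* See Appendix E. ∎

Part (a) applies whenever $U(0)=X/N$ and $0<q<1$. This includes the unpadded Wald, Wilson and likelihood-ratio limits.

## 6 Discussion and Conclusion

For monotone formulas over conditionally independent assumptions, the errors of independently validated monitors can be added in quadrature with a finite-sample guarantee. A monitor can be validated once and reused in any such formula.

The result has limitations. The padding of $3/N_i$ is paid by every monitor, and we have not optimized its constant. When violations are very scarce, other methods can be tighter. For a conjunction with no observed violations and $N\gg n$, our bound is at least about $3n/N$, while whole-system samples give about $\log(1/\delta)/N$.

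The guarantee holds for each output vector separately. Covering all vectors at once by dividing $\delta$ among them enlarges the radius. We give a polynomial-time algorithm only for $\land,\lor$-formulas that use each assumption once. Finally, we do not know whether Theorem 2 extends to all $r\ge0$, or whether plain Clopper–Pearson limits can replace (1).

# Appendix

## A Proof of Theorem 1

The case $q=0$ holds by definition. If $q=1$, or if $q>0$ and $Nq\le3$, then always $U\ge q$, and the constant $\ell=\log q$ works. So assume $0<q<1$ and $Nq>3$. Put
$$\lambda=Nq,\qquad\mu=N(1-q),\qquad\tau^2=Nq(1-q)\le\min(\lambda,\mu).$$

**Step 1: coupling.** For real $k\in(0,N)$, define
$$w(k)=\operatorname{sgn}(k-\lambda)\sqrt{2k\log\tfrac k\lambda+2(N-k)\log\tfrac{N-k}\mu}.$$
This function is continuous and increasing. Zubkov and Serov [20] proved that $\Pr(X\le x)\le\Phi(w(x+1))$ for integers $0\le x\le N-2$.

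Realize $X$ as the binomial quantile at $\Phi(W)$. Then $W\le w(X+1)$ whenever $X+3<N$, and otherwise $U\equiv1$. It therefore suffices to find an $\ell$ as in Definition 3 such that
$$Ne^{\ell(w(k)+z)}\le k+2+zS+z^2,\qquad S=\sqrt{k(1-k/N)},\tag{3}$$
for all $z\ge0$ and all integers $1\le k\le N-3$.

**Step 2: a quadratic lower bound.** Fix a real $k\in(0,N)$. Write $w=w(k)$, $\omega=|w|$ and $D=|k-\lambda|$. We claim
$$\text{(i) } D\le S\omega+\tfrac{\omega^2}2,\qquad\text{(ii) } D\ge\tau\omega-\tfrac{\omega^2}2,\qquad\text{(iii) } D\le\tau\omega+\tfrac{\omega^2}6 .$$
We may assume $D>0$. The function $V(t)=t(1-t/N)$ is 1-Lipschitz on $[0,N]$, and
$$\frac{\omega^2}2=\int_0^D\frac{t\,dt}{V(k\pm t)},$$
with the sign pointing from $k$ toward $\lambda$.

For (i), use $V(k\pm t)\le S^2+t$ and substitute $t=S\zeta+\zeta^2/2$. Then $t\,dt\ge(S^2+t)\,\zeta\,d\zeta$, so the value of $\zeta$ at $t=D$ is at most $\omega$. It also follows that $\tau^2\le S^2+D\le(S+\omega)^2$, so $\tau\le S+\omega$.

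For (ii), the bound $V(k\pm t)\ge\tau^2-D$ gives $\omega^2(\tau^2-D)\le D^2$. Hence $\omega^2\tau^2\le(D+\omega^2/2)^2$.

For (iii), note that $\omega^2/2$ is the Cramér transform of $X$ at $k$. Bernstein's bound [21, Ch. 2] states that
$$\log\mathbb Ee^{\pm\theta(X-\lambda)}\le\frac{\tau^2\theta^2}{2(1-\theta/3)}\qquad(0<\theta<3).$$
So $\theta D\le\omega^2/2+\tau^2\theta^2/(2(1-\theta/3))$. Take $1/\theta=\tau/\omega+1/3$.

Now let $z\ge0$ and $v=w+z$. We show that
$$k+zS+z^2\ge\lambda+\tau v-v^2/2.\tag{4}$$
If $k\ge\lambda$, the difference of the two sides is
$$(D-\tau\omega+\omega^2/2)+z(S+\omega-\tau)+\tfrac32z^2\ge0.$$
If $k<\lambda$, then (4) reads
$$D\le zS+(\omega-z)\tau+z^2+(\omega-z)^2/2.$$
For $z\ge\omega$, the right side is at least $S\omega-(z-\omega)\omega+z^2\ge S\omega+\omega^2$, and (i) applies. For $z=\alpha\omega$ with $0\le\alpha\le1$, average (i) and (iii) with weights $\alpha$ and $1-\alpha$. The claim then follows from
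$$\alpha^2+\tfrac12(1-\alpha)^2-\big(\tfrac16+\tfrac\alpha3\big)=\tfrac32\alpha^2-\tfrac43\alpha+\tfrac13>0 .$$

Let $\pi(v)=\tau v-v^2/2$ for $v\le\tau$, and $\pi(v)=\tau^2/2$ for $v\ge\tau$. This function is concave and nondecreasing, and
$$k+zS+z^2\ge\lambda+\pi(w+z).\tag{5}$$
For $w+z\le\tau$, this is (4). If $w\le\tau<w+z$, apply (4) with $z$ lowered to $\tau-w$. If $w>\tau$, apply it with $z=0$ at the real $k'<k$ for which $w(k')=\tau$.

**Step 3: choice of $\ell$.** Let $L(t)=\log t$ for $t\ge3$, and $L(t)=\log3+(t-3)/3$ for $t<3$. It is concave and increasing, and $e^{L(t)}\le\max(3,t)$.

We will choose a concave nondecreasing $G\le N$ of at most quadratic growth such that, for the $k$ and $z$ in (3),
$$G(w+z)\le k+2+zS+z^2,\qquad \mathbb E\,L(G(W))\ge\log\lambda.\tag{6}$$
Since $N>3$ and $k+2\ge3$, the function $\ell=L\circ G-\log N$ then has all the required properties.

We use $T=\tau W-(W^2-1)/2$. It satisfies $\pi(W)\ge T-\frac12$, and
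$$\mathbb ET=0,\quad\mathbb ET^2=\tau^2+\tfrac12,\quad\mathbb ET^3=-3\tau^2-1,\quad\mathbb ET^4=3\tau^4+15\tau^2+\tfrac{15}4 .$$

**Case $\mu\ge3$.** Take $G=\lambda+\frac32+\pi$. Then $G\le\lambda+\frac32+\frac\mu2\le N$, and (5) gives the first part of (6). With $m=\lambda+1>4$, we have $G(W)\ge m+T$. For all real $t$,
$$L(m+t)\ge\log m+\frac tm-\frac{t^2}{2m^2}+\frac{t^3}{3m^3}-\frac{t^4}{12m^3}.$$
Indeed, the difference vanishes at $t=0$. For $m+t\ge3$, its derivative is $\frac{t^3}{m^3}\big(\frac13-\frac1{m+t}\big)$, which has the sign of $t$. For $m+t<3$, the derivative stays nonpositive, because $L'$ is constant there and the polynomial's derivative grows as $t$ decreases.

Taking expectations and using $\tau^2\le m-1$ and $m>4$ gives
$$\log m-\mathbb EL(G(W))\le\frac3{4m}+\frac3{2m^2}\le\frac1m+\frac1{2m^2}\le\log\frac m{m-1}.$$
This is the second part of (6).

In the remaining cases we take $G=N-(Y-2)_+$ for a convex nonincreasing $Y\ge0$. Put $\xi=(Y(W)-2)_+$. For $t\ge0$,
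$$L'(N-t)=\frac1{\max(3,N-t)}\le\frac{1+t/3}N .$$
Hence $\log N-L(G(W))\le(\xi+\xi^2/6)/N$. Since $\mu/N\le\log(N/\lambda)$, the second part of (6) follows from
$$\mathbb E(\xi+\xi^2/6)\le\mu.\tag{7}$$

**Case $1/4\le\mu<3$.** Take $Y=\mu-\pi$, so that (5) gives the first part of (6). Here $0\le Y(W)\le\mu+\frac12-T$. Also $\xi+\xi^2/6\le\frac3{16}Y(W)^2$, because for $Y\ge2$ the difference is $(Y-8)^2/48$. Therefore
$$\mathbb E(\xi+\xi^2/6)\le\tfrac3{16}\big(\mu^2+2\mu+\tfrac34\big)\le\mu.$$
The last inequality holds at $\mu=\frac14$ and $\mu=3$, and between them by convexity.

**Case $\mu<1/4$.** Let $\beta=\log(3/\mu)-\frac32>0.98$, and take $Y(v)=v_-^2/(2\beta)$, where $v_-=\max(-v,0)$. Put $j=N-k\ge3$. Then $w<0$, and $k\log(k/\lambda)\ge k-\lambda\ge-j$ gives
$$\omega^2/2\ge j\log(j/\mu)-j\ge j\big(\beta+\tfrac12\big).$$
With $v=w+z$, the Cauchy–Schwarz inequality gives $\omega^2\le(z+v_-)^2\le(1+2\beta)(z^2+Y(v))$. So $j\le z^2+Y(v)$, which implies the first part of (6).

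Finally, $\Pr(Y(W)>t)\le\frac12e^{-\beta t}$ for $t\ge0$, so
$$\mathbb E(\xi+\xi^2/6)\le\tfrac12e^{-2\beta}\Big(\frac1\beta+\frac1{3\beta^2}\Big)\le e^{-2\beta}=\frac{e^3\mu^2}9<\mu.$$
This proves (7). ∎

## B Proof of Lemma 2

Let $\chi(b)=b\varphi(b)+(b^2-1)\Phi(b)$. Then $\chi(0)=-\frac12$ and $\chi'(b)=2b\Phi(b)$. At $r_{1/5}=0.8416\ldots$ its value is $0.2356\ldots-0.2333\ldots>0$. So $r_*$ is unique, $r_*<r_{1/5}$, and $\chi\ge0$ on $[r_*,\infty)$.

Fix $b\ge r_*$. For every $y\in[-\infty,\infty]$,
$$\int_y^\infty(x^2-b^2)\varphi(x)\,dx\le\int_b^\infty(x^2-b^2)\varphi(x)\,dx=b\varphi(b)+(1-b^2)\bar\Phi(b).$$
For $y\ge-b$, this follows from the sign of the integrand. For $y<-b$, the integral over $[y,b]$ is at most the integral over $(-\infty,b]$, which equals $-\chi(b)\le0$.

Let $W^\perp$ be the projection of $W$ orthogonal to $\nu$, and let $g(x)=\Pr(W^\perp-x\nu\in B)$. Since $B$ is closed downward and $\nu\ge0$, the function $g$ is nondecreasing with values in $[0,1]$. It is thus an average of indicators of half-lines, including the empty set and the whole line. Also $\int g\varphi=a$. Hence the expectation in the lemma is
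$$\int g(x)(x^2-1)\varphi(x)\,dx\le b\varphi(b)+(b^2-1)\big(a-\bar\Phi(b)\big).$$

If $a\le\bar\Phi(r_*)$, take $b=\bar\Phi^{-1}(a)\in[r_*,r]$. The bound becomes $bI(a)\le rI(a)$.

Otherwise take $b=r_*$. The bound is affine in $a$ and equals $r_*I(a)$ at $a=\bar\Phi(r_*)$ and at $a=1$. Since $I$ is concave, it is at most $r_*I(a)\le rI(a)$ between these points. ∎

## C Proof of Theorem 2

**Step 1: reduction to a distance.** Choose the couplings $(U_i,W_i)$ independently, with functions $\ell_i$, and let $W=(W_1,\dots,W_n)$. If $q_i=0$ or $\ell_i$ is constant, then $U_i\ge q_i$. In that case fix the $i$-th argument of $H$ at $q_i$, which can only lower $U_H$. We may thus assume that every $\ell_i$ is nonconstant. We may also assume that $H$ is nonconstant, since otherwise there is nothing to prove.

For $s\in[0,1]$, define
$$\ell_i(x,s)=\mathbb E\,\ell_i(x+\sqrt s\,W_i),\qquad F(v,s)=H\big(e^{\ell_1(v_1,s)},\dots,e^{\ell_n(v_n,s)}\big).$$
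By polynomial growth, $F$ is continuous, and it is smooth for $s>0$. With primes denoting derivatives in $x$, for $s>0$ we have
$$\ell_i<0,\qquad\ell_i'>0,\qquad\ell_i''\le0,\qquad\partial_s\ell_i=\tfrac12\ell_i''.$$
Some $\partial_iH$ is a nonzero, nonnegative multi-affine function, so it is positive on the open cube. Thus the spatial gradient satisfies $\nabla F\ge0$ and $\nabla F\ne0$ for $s>0$.

Let $c=H(q)$. Composability gives $F(0,1)\ge c$. The set
$$\mathcal N=\{v:F(v,0)\ge c\}$$
is closed and closed upward, and it contains $0$ by Jensen's inequality. Let $d$ denote the distance to $\mathcal N$.

If $d(W)\le r$, take a nearest point $v\in\mathcal N$ and put $z=(v-W)_+$. Then $|z|\le r$ and $W+z\in\mathcal N$, so $U_H(r)\ge c$. With $\delta=\bar\Phi(r)$, it therefore suffices to show that
$$\Pr(d(W)\ge r+\varepsilon)\le\delta\quad\text{for every }\varepsilon>0.\tag{8}$$

**Step 2: mean curvature.** At a point with $s>0$, let $\nu=\nabla F/|\nabla F|$ and $F_{\nu\nu}=\nu^{\mathsf T}\nabla^2F\,\nu$. We claim that
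$$\tfrac12(\Delta F-F_{\nu\nu})\ge\partial_sF.\tag{9}$$
We have $\nabla^2F=Q+\operatorname{diag}(h_i\ell_i'')$, where $Q_{ij}=h_{ij}\ell_i'\ell_j'$. Since $|\nu|=1$ and $\nu_i=h_i\ell_i'/|\nabla F|$, Lemma 1 gives
$$\begin{aligned}\operatorname{tr}Q-\nu^{\mathsf T}Q\nu&=\sum_{i<j}\big(\nu_j^2Q_{ii}-2\nu_i\nu_jQ_{ij}+\nu_i^2Q_{jj}\big)\\&=\sum_{i<j}\frac{(\ell_i'\ell_j')^2}{|\nabla F|^2}\big(h_j^2h_{ii}-2h_ih_jh_{ij}+h_i^2h_{jj}\big)\ge0.\end{aligned}$$
The diagonal part contributes $\sum_ih_i\ell_i''(1-\nu_i^2)\ge\sum_ih_i\ell_i''=2\partial_sF$. This proves (9).

**Step 3: the error probability.** For $\rho>0$, let
$$f(m,s,\rho)=\Pr\big(d(m+\sqrt s\,W)\ge\rho\big).$$
By Fatou's lemma, $f$ is jointly upper semicontinuous. For fixed $\rho$ and $s>0$, it is smooth in $(m,s)$ and satisfies $\partial_sf=\frac12\Delta f$. It is then also less than 1, since $\mathcal N$ contains an orthant.

Let $s>0$, and let $\nu\ge0$ be a unit vector. The set $\{d\ge\rho\}$ is closed downward. Differentiating the Gaussian density twice and applying Lemma 2 gives
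$$f_{\nu\nu}=\frac1s\,\mathbb E\Big[\mathbf 1\{d(m+\sqrt sW)\ge\rho\}\big((\nu\cdot W)^2-1\big)\Big]\le\frac{r\,I(f)}s\quad\text{whenever }f\ge\delta.\tag{10}$$

The Gaussian isoperimetric inequality of Borell and Sudakov–Tsirelson [22] states that enlarging a Borel set of standard Gaussian measure $a$ by distance $t$ gives measure at least $\Phi(\Phi^{-1}(a)+t)$. Since $d$ is 1-Lipschitz, for $0<\rho'<\rho$ we get
$$f(m,s,\rho')\ge\Phi\Big(\Phi^{-1}\big(f(m,s,\rho)\big)+\frac{\rho-\rho'}{\sqrt s}\Big).\tag{11}$$

**Step 4: a maximum principle.** Suppose (8) fails for some $\varepsilon$. Put $\rho(s)=r\sqrt s+\varepsilon$ and
$$\Psi(m,s)=f(m,s,\rho(s))-\eta\,(|m|^2+ns),$$
with $\eta>0$ so small that $\Psi(0,1)>\delta$. The closed set
$$\mathcal K=\{(m,s)\in\mathbb R^n\times[0,1]:F(m,s)\ge c\}$$
contains $(0,1)$. The function $\Psi$ is upper semicontinuous and tends to $-\infty$ as $|m|\to\infty$. It therefore attains its maximum over $\mathcal K$ at some point $(m,s)$.

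At this point $a:=f(m,s,\rho(s))>\delta$. Moreover $s>0$, because $s=0$ would give $m\in\mathcal N$ and $a=0$. We now find a better point of $\mathcal K$.

Let $\nu=\nabla F/|\nabla F|$ at $(m,s)$. Choose an orthonormal basis $e_1,\dots,e_{n-1}$ of $\nu^\perp$ that diagonalizes the quadratic form $\nabla^2F$ on $\nu^\perp$. Let $\xi=\sum_k\pm e_k$ with independent fair signs. Then $\xi$ has mean zero, its covariance is the projection onto $\nu^\perp$, and $\xi^{\mathsf T}\nabla^2F\,\xi=\Delta F-F_{\nu\nu}$ for every choice of signs.

Fix $\kappa>0$, and for small $t>0$ set
$$m'=m+\sqrt t\,\xi+\kappa t\nu,\qquad s'=s-t.$$
Taylor's formula and (9) give
$$F(m',s')\ge F(m,s)+\kappa t|\nabla F|+o(t).$$
There are finitely many choices of signs, so $(m',s')\in\mathcal K$ for all of them once $t$ is small.

By the heat equation, the tangential second derivatives of $f$ cancel on average:
$$\mathbb E_\xi\,f(m',s',\rho(s))=a+t\big(\kappa f_\nu-\tfrac12f_{\nu\nu}\big)+o(t).$$
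Since $0<a<1$, inequality (11) shows that replacing $\rho(s)$ by $\rho(s')$ adds at least $t\,rI(a)/(2s)+o(t)$. The penalty satisfies
$$\mathbb E_\xi\big(|m'|^2+ns'\big)=|m|^2+ns-t+2\kappa t\,m\cdot\nu+o(t).$$
Combining these three estimates,
$$\frac{\mathbb E_\xi\Psi(m',s')-\Psi(m,s)}t\ge\frac12\Big(\frac{rI(a)}s-f_{\nu\nu}\Big)+\eta+\kappa\,(f_\nu-2\eta\,m\cdot\nu)+o(1).$$
The first term is nonnegative by (10). Choose $\kappa$ so small that the third term exceeds $-\eta/2$, and then choose $t$ small. The right side is positive, which contradicts maximality. This proves (8). ∎

## D Proof of Theorem 4

Uniformly in $z\in[0,r]$,
$$U_i(z)=\hat q_i+z\sqrt{q_i(1-q_i)/N_i}+o_P(N_i^{-1/2}).$$
As in Appendix C, $\nabla H(q)\ne0$, so $|\sigma|$ has the same order as each $N_i^{-1/2}$. Expanding $H$ gives
$$U_H(r)=H(\hat q)+\max_{z\ge0,\,|z|\le r}\sigma\cdot z+o_P(|\sigma|).$$
The maximum equals $r|\sigma|$ because $\sigma\ge0$. By the delta method, $(H(\hat q)-H(q))/|\sigma|$ converges in law to a standard normal. This gives the limit of the error probability. ∎

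## E Proof of Theorem 5

**(a)** Put $V_i=\max\{\log U_i(\varepsilon),-1/\varepsilon\}$. By monotone convergence, $\mathbb EV_i<\log q$ for some $\varepsilon>0$. In any allocation $z$, at most $r(n)^2/\varepsilon^2$ coordinates exceed $\varepsilon$. Each of them has $\log U_i(z_i)\le0\le V_i+1/\varepsilon$. Hence
$$\log U_H(r(n))\le\sum_iV_i+r(n)^2/\varepsilon^3 .$$
By the law of large numbers, this is below $n\log q$, the logarithm of the true risk, with probability tending to 1.

**(b)** Parity fails with probability $H(q)=\frac12+\frac12\prod_i(2q_i-1)$. Let $W$ be a standard normal variable. Apply $\log(1+y)\le y-y^2/2+y^3/3$ to $y=(1+W/K)^2-1$. This gives
$$\mathbb E\log|1+W/K|\le-\frac1{2K^2}+O(K^{-4}).$$
So we can fix a large $K$, and then a small $\varepsilon>0$, with $\mathbb E\log(|K+W|+\varepsilon)<\log K$.

Take $N_i=N$ and $q_i=\frac12+\frac K{2\sqrt N}$, and let $N\to\infty$ with $n$ fixed. Under the map $p\mapsto\sqrt N(2p-1)$, the endpoints of the $i$-th interval converge in law to $K+W_i\pm z_i$, uniformly for bounded $z_i$. The true value maps to $K$. The lower limit of the error probability is therefore at least
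$$\Pr\Big(\max_{z\ge0,\,|z|\le r(n)}\ \sum_i\log(|K+W_i|+z_i)<n\log K\Big).$$
The maximum is at most $\sum_i\log(|K+W_i|+\varepsilon)+r(n)\sqrt n/\varepsilon$. So this probability tends to 1 as $n\to\infty$, by the law of large numbers. Choosing $N$ large enough for each $n$ completes the proof. ∎
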